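# Generic multiplicity of minimizers for second order infinite horizon variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the minimizers with a prescribed initial state for the infinite horizon problems of the theory of second order materials. For a Baire generic integrand in the closure of the Leizarowitz–Mizel class we prove the following. Every initial state in the phase plane has at most three minimizers, and the states with three form a countable dense set. The states with more than one minimizer form a set which has Hausdorff dimension exactly one in every nonempty open set. In particular, for such an integrand the minimizer is unique for almost every initial state.

AMS Subject Classifications: 49J99, 54E52, 28A78.

## 1. Introduction

The equilibrium theory of second order materials leads to variational problems on a half-line whose integrands depend on second derivatives. Their study was begun by Leizarowitz and Mizel [8] and by Coleman, Marcus and Mizel [5], and was continued in [10, 11, 15–18]. The underlying problem on a bounded interval is

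$$\int_0^T f(v(t),v'(t),v''(t))\,dt\to\min,\qquad v\in W^{2,1}([0,T]),\quad X_v(0)=x,\quad X_v(T)=y, \tag{P}$$

where $x,y\in\mathbb R^2$ and $X_v=(v,v')$. We ask how many optimal solutions on $[0,\infty)$ can have the same initial state, and how large the set of states with several solutions is.

We use the space of integrands of [18]. Let $\mathfrak A$ consist of the continuous functions $f:\mathbb R^3\to\mathbb R$ such that $|f(w,p,r)|\to\infty$ as $|r|\to\infty$, uniformly for $(w,p)$ in bounded sets. For $K,\epsilon>0$ and $\kappa>1$ consider the set of pairs $(f,g)$ with

$$|f-g|\le\epsilon\ \text{ on }[-K,K]^3,\qquad \kappa^{-1}\le\frac{|f|+1}{|g|+1}\le\kappa\ \text{ on }[-K,K]^2\times\mathbb R .$$

These sets form a base of a complete metrizable uniformity on $\mathfrak A$. Uniform convergence on $\mathbb R^3$ implies convergence in $\mathfrak A$.

Fix $a_1,a_2,a_3,a_4>0$ and exponents with $1\le\beta<\alpha$, $\beta\le\gamma$, $\gamma>1$. Let $\mathfrak M$ be the set of $f\in\mathfrak A$ which satisfy, on $\mathbb R^3$,

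$$f(w,p,r)\ge a_1|w|^\alpha-a_2|p|^\beta+a_3|r|^\gamma-a_4, \tag{1.1}$$

$$f,\ f_p\in C^2,\qquad f_r\in C^3,\qquad f_{rr}>0, \tag{1.2}$$

$$\max\{f,|f_w|,|f_p|,|f_r|\}\le M_f(|w|+|p|)(1+|r|^\gamma), \tag{1.3}$$

where $M_f:[0,\infty)\to[0,\infty)$ is increasing and the subscripts $w,p,r$ denote partial derivatives. The closure of $\mathfrak M$ in $\mathfrak A$ is written $\bar{\mathfrak M}$. Its elements satisfy (1.1) and are convex in $r$, but they need not be differentiable.

Let $f\in\bar{\mathfrak M}$. We write $I^f(T_1,T_2,v)=\int_{T_1}^{T_2}f(v,v',v'')\,dt$, and $U^f_T(x,y)$ for the infimum in (P). The minimal mean cost is

$$\mu(f)=\inf\Big\{\liminf_{T\to\infty}T^{-1}I^f(0,T,v):\ v\in W^{2,1}_{loc}([0,\infty)),\ X_v(0)=x\Big\}.$$

It is finite and does not depend on $x$ [8]. A function $v\in W^{2,1}_{loc}([0,\infty))$ is *$(f)$-good* if $I^f(0,T,v)-T\mu(f)$ is bounded in $T$. Let $\Omega(v)$ be the set of limit points of $X_v(t)$ as $t\to\infty$. The integrand has the *asymptotic turnpike property* (ATP) if $\Omega(v)$ is the same set $\Omega_f$ for all $(f)$-good $v$. We put

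$$\mathfrak M_0=\{f\in\mathfrak M:\ f\text{ has (ATP)}\}.$$

A function $v\in W^{2,1}_{loc}([0,\infty))$ is *$(f)$-minimal* if $X_v$ is bounded and $I^f(0,T,v)=U^f_T(X_v(0),X_v(T))$ for all $T>0$. Its *tails* $v(t+\cdot)$, $t\ge0$, are then $(f)$-minimal too. We say that $v$ *starts* at $X_v(0)$. The set $S(f,x)$ of $(f)$-minimal functions which start at $x$ is never empty. Define

$$N(f)=\{x:\ \#S(f,x)\ge2\},\qquad N_3(f)=\{x:\ \#S(f,x)\ge3\},$$

$$Y(f)=\{X_v(t):\ v\text{ is }(f)\text{-minimal},\ t>0\}.$$

Call a set *residual* if it is a countable intersection of open dense sets. Zaslavski [18, Theorems 1.1–1.3] proved that $\#S(f,x)=1$ on a residual set of pairs $(x,f)$ and, for each fixed $x$, on a residual set of integrands. He deduced that $N(f)$ is of the first category for generic $f$. These results do not exclude that $N(f)$ has full measure, and they give no bound for $\#S(f,x)$ on $N(f)$.

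Our main results are the next two theorems. Here $\mathcal H^s$ is $s$-dimensional Hausdorff measure and $\mathcal H^h$ is the Hausdorff measure with gauge $h$. A vertical line is a set $\{w\}\times\mathbb R$.

**Theorem 1.1.** *Let $h:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $h(t)/t\to0$ as $t\to0$. There is a residual set $\mathcal F\subset\bar{\mathfrak M}$ such that every $f\in\mathcal F$ has the following properties.*

*(i) $\#S(f,x)\le3$ for every $x\in\mathbb R^2$.*

*(ii) $N_3(f)$ is countable and dense in $\mathbb R^2$.*

*(iii) $N(f)$ meets every vertical line in a countable dense subset of that line.*

*(iv) $\mathcal H^h(N(f))=0$. For every nonempty open $V\subset\mathbb R^2$, the set $N(f)\cap V$ has Hausdorff dimension one and $\mathcal H^1(N(f)\cap V)=\infty$.*

*(v) $Y(f)$ is of the first category in $\mathbb R^2$.*

Thus, for a generic integrand and every value of $v(0)$, uniqueness holds for all but countably many values of $v'(0)$. Neither the number three nor the dimension one can be lowered.

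**Theorem 1.2.** *Let $j\in\{1,2,3\}$ and let $E\subset\mathbb R^2$ be a $\sigma$-compact set with $\mathcal H^j(E)=0$. There is a residual set $\mathcal F_E\subset\bar{\mathfrak M}$ such that $\#S(f,x)\le j$ for all $f\in\mathcal F_E$ and all $x\in E$.*

For $j=1$ this replaces the single point of [18, Theorem 1.2] by any $\sigma$-compact set of zero length. For $j=1,2$ the hypothesis cannot be weakened to $\mathcal H^j(E)<\infty$: by Theorem 1.1, a vertical segment and a closed disc are counterexamples. The other two main theorems of [18] follow from Theorem 1.1, because the pairs $(x,f)$ with $x\in N(f)$ form an $F_\sigma$ set (see Proposition 2.4).

Along the way we obtain a result which involves no perturbation of the integrand.

**Theorem 1.3.** *Let $f\in\mathfrak M$ have (ATP). Then $N(f)$ is covered by the graphs $p=\sigma_i(w)$ of countably many Lipschitz functions, and $N_3(f)$ is at most countable.*

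Several earlier results are related to ours. For finite horizon control problems with $C^2$ data, Bressan and Nguyen [3, Theorem 2.1] proved uniqueness for a generic terminal cost and almost every initial point. We use the same semicontinuity device to pass from a dense set of integrands to a residual one. For a generic $C^4$ terminal cost, Bressan, Mazzola and Nguyen [2] showed that the exceptional set is nowhere dense, in contrast with (ii) and (iii). Theorem 1.3 is a counterpart of the rectifiability of singular sets of semiconcave functions [4].

The idea of bounding the number of minimizers by the number of parameters plus one, through concavity of the optimal value, comes from the work of Bernard and Contreras [1] on minimizing measures, which extends that of Mañé [9]. Properties (v) and (ii) have analogues in Zamfirescu's theorems on shortest paths on typical convex surfaces [13, 14]; see also [6] for nearest points in typical compact sets. Non-intersection of phase curves in the present setting was studied by Marcus and Zaslavski [11].

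The set $\mathcal F$ in Theorem 1.1 depends on $h$. We do not decide whether $N(f)$ generically has $\sigma$-finite length.

Section 2 collects known facts. Sections 3 and 4 deal with integrands in $\mathfrak M_0$ and their perturbations. Section 5 contains the planar arguments, which need no smoothness. The theorems are proved in Section 6.

## 2. Preliminaries

For $f\in\bar{\mathfrak M}$ set

$$J^f(v)=\liminf_{T\to\infty}\,[I^f(0,T,v)-T\mu(f)],\qquad \pi^f(x)=\inf\{J^f(v):\ X_v(0)=x\},$$

$$\theta^f_T(x,y)=U^f_T(x,y)-T\mu(f)-\pi^f(x)+\pi^f(y),$$

$$\Gamma^f(T_1,T_2,v)=I^f(T_1,T_2,v)-(T_2-T_1)\mu(f)-\pi^f(X_v(T_1))+\pi^f(X_v(T_2)).$$

A function $v$ is *$(f)$-perfect* if $X_v$ is bounded and $\Gamma^f(0,T,v)=0$ for all $T>0$.

The first proposition comes from [8, 11, 16]. For this form see [18, Section 1 and Propositions 2.1, 2.4].

**Proposition 2.1.** *Let $f\in\bar{\mathfrak M}$.*

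*(a) The functions $\pi^f$ and $\theta^f_T$ are finite and continuous, and $\theta^f_T\ge0$.*

*(b) If $v$ is $(f)$-good, then $X_v$ is bounded. If it is not, then $I^f(0,T,v)-T\mu(f)\to\infty$.*

*(c) An $(f)$-perfect function starts at every point. Every $(f)$-perfect function is $(f)$-minimal, and every $(f)$-minimal function is $(f)$-good.*

In particular $\Gamma^f\ge0$. Clearly $\Gamma^f$ is additive over adjacent intervals.

**Proposition 2.2.** *Let $f\in\mathfrak M$.*

*(a) There is a periodic, possibly constant, $(f)$-good function $w_f$* [8, 15].

*(b) For every $\epsilon>0$ there are $\delta,\tau>0$ such that any two points $x,y$ within distance $\delta$ of $\Omega(w_f)$ are joined by some $v\in W^{2,1}([0,\tau])$ with $X_v(0)=x$, $X_v(\tau)=y$ and $\Gamma^f(0,\tau,v)\le\epsilon$* ([10]; [18, Proposition 2.6]).

*(c) $f$ is a uniform limit of elements of $\mathfrak M_0$* ([10]; [18, Proposition 3.1]). *Hence $\mathfrak M_0$ is dense in $\bar{\mathfrak M}$.*

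The value of $\Gamma^f$ over a period of $w_f$ is zero, so $w_f$ is $(f)$-perfect.

The following statements are sequential forms of [18, Propositions 2.7–2.10], which go back to [8, 17].

**Proposition 2.3.** *Let $f_n\to f$ in $\bar{\mathfrak M}$ and let $T>0$.*

*(a) There is $M_0$ such that, for large $n$, every $(f_n)$-good $v$ satisfies $|X_v(t)|\le M_0$ for all large $t$.*

*(b) For every $M$ there is $M_1$ such that, for large $n$, every solution $v$ of (P) for $f_n$, on an interval of length at least $1$ and with $|x|,|y|\le M$, satisfies $|X_v|\le M_1$.*

*(c) $U_T^{f_n}\to U_T^f$ uniformly on bounded sets.*

*(d) If $I^{f_n}(0,T,v_n)$ is bounded above, then $I^{f_n}(0,T,v_n)-I^f(0,T,v_n)\to0$.*

Let $\mathcal C$ be the Polish space $C^1([0,\infty))$, in which $v_n\to v$ means that $X_{v_n}\to X_v$ locally uniformly. The next fact is contained in the proof of [18, Theorem 4.1]. We recall the argument.

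**Proposition 2.4.** *Let $f_n\to f$ in $\bar{\mathfrak M}$, let $v_n$ be $(f_n)$-minimal, and let $X_{v_n}(0)$ be bounded. Then*

$$\sup_n\sup_{t\ge0}|X_{v_n}(t)|<\infty,\qquad \sup_n\int_0^T|v_n''|^\gamma dt<\infty\quad\text{for all }T>0, \tag{2.1}$$

*and a subsequence of $(v_n)$ converges in $\mathcal C$ to an $(f)$-minimal function.*

*Proof.* Since $v_n$ is $(f_n)$-good, the first bound follows from parts (a) and (b) of Proposition 2.3. By part (c), the numbers $I^{f_n}(0,T,v_n)=U_T^{f_n}(X_{v_n}(0),X_{v_n}(T))$ are bounded, and (1.1) gives the second bound.

Along a subsequence, $v_n\to v$ in $\mathcal C$ and $v_n''\to v''$ weakly in $L^\gamma(0,T)$ for every $T$. Lower semicontinuity and parts (c), (d) give

$$I^f(0,T,v)\le\liminf I^f(0,T,v_n)=\liminf I^{f_n}(0,T,v_n)=U^f_T(X_v(0),X_v(T)).$$

As $X_v$ is bounded, $v$ is $(f)$-minimal. ∎

Consequently the bounds (2.1) are uniform when the integrand ranges over a compact set and the initial point over a bounded set.

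We say that $f\in\bar{\mathfrak M}$ has the *non-intersection property* if the following holds.

**(NI)** If $u,v$ are $(f)$-minimal, $s\ge0$, $t>0$ and $X_u(s)=X_v(t)$, then $u(s+\tau)=v(t+\tau)$ for all $\tau\ge-\min\{s,t\}$.

Unlike the non-intersection theorem [11, Theorem 1.1], this property concerns functions with arbitrary initial points.

**Proposition 2.5.** *Let $f\in\bar{\mathfrak M}$ have (NI).*

*(a) $Y(f)\cap N(f)=\emptyset$.*

*(b) Let $u,v$ be $(f)$-minimal functions which start at points of $N(f)$. If $X_u(s)=X_v(t)$ and $(s,t)\ne(0,0)$, then $s=t$ and $u=v$.*

*Proof.* If $v$ is $(f)$-minimal and $t>0$, then (NI) with $s=0$ shows that $S(f,X_v(t))=\{v(t+\cdot)\}$. This proves (a). In (b) we may assume $t\ge s$. Then $u=v(t-s+\cdot)$ by (NI). If $t>s$, then $X_u(0)\in Y(f)$, contrary to (a). ∎

## 3. Auxiliary results

The first proposition is the usual regularity argument for the Euler–Lagrange equation. We include it because we need to know what the bound depends on. Derivatives of the integrand are evaluated along $(v,v',v'')$.

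**Proposition 3.1.** *Let $g\in\mathfrak M$ and let $v$ be $(g)$-minimal.*

*(a) $v\in C^2$. If $u$ is also $(g)$-minimal and translates of $u$ and $v$ agree on a nondegenerate interval, then these translates agree wherever both are defined.*

*(b) Suppose that $|X_v|\le K$ and $g(v,v',0)\le K$ on $[0,T]$, and that*

$$\int_0^T(|g_w|+|g_p|+|g_r|)\,dt\le K.$$

*Then $|v''|\le L$ on $[0,T]$, where $L=L(T,K)$ does not depend on $g$ or $v$.*

*Proof.* By (1.1), $v''\in L^\gamma_{loc}$. By (1.3), the functions $g_w,g_p,g_r$ are locally integrable and the first variation exists. It vanishes, so $(g_r)''-(g_p)'+g_w=0$ in the sense of distributions. Hence, for suitable constants $c_1,c_2$, the functions

$$q_1(t)=c_1+\int_0^tg_w\,ds,\qquad q_2(t)=c_2+\int_0^t(g_p-q_1)\,ds$$

satisfy $q_2=g_r$ almost everywhere.

By (1.1) and (1.2), the map $r\mapsto g_r(w,p,r)$ is a diffeomorphism of $\mathbb R$, and its inverse $\varrho(w,p,\cdot)$ is $C^1$ in all variables. Thus $v''=\varrho(v,v',q_2)$ is continuous, and $(v,v',q_1,q_2)$ solves

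$$w'=p,\qquad p'=\varrho,\qquad q_1'=g_w(w,p,\varrho),\qquad q_2'=g_p(w,p,\varrho)-q_1,$$

where $\varrho=\varrho(w,p,q_2)$. This is an autonomous system with a $C^1$ right-hand side. On any interval, $q_2=g_r$ and $q_1=g_p-q_2'$ are determined by $v$. Uniqueness for the system gives (a).

Under the assumptions of (b), $q_2$ differs from $c_2-c_1t$ by at most $(1+T)K$ on $[0,T]$, and $\int_0^T|q_2|\,dt\le K$. So this affine function is bounded in $L^1(0,T)$, and therefore uniformly, in terms of $T$ and $K$. Hence $|q_2|\le C(T,K)$. Convexity gives $g(v,v',v'')\le g(v,v',0)+q_2v''$, and (1.1) yields

$$a_3|v''|^\gamma\le K+a_2K^\beta+a_4+C(T,K)|v''|.$$

Since $\gamma>1$, (b) follows. ∎

The next proof uses arguments from [18, Propositions 2.5 and 3.2].

**Proposition 3.2.** *Let $f\in\mathfrak M_0$ and let $v\in W^{2,1}_{loc}([0,\infty))$ start at $x$. Then $v$ is $(f)$-minimal if and only if it is $(f)$-perfect, and this holds if and only if $J^f(v)=\pi^f(x)$.*

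*Proof.* Let $v$ be minimal, and let $u$ be a perfect function which starts at $x$. Both are good, so $X_u(t)$ and $X_v(t)$ approach $\Omega_f=\Omega(w_f)$. Given $\epsilon>0$, take $\delta,\tau$ from Proposition 2.2(b). For large $s$ we can follow $u$ on $[0,s]$ and then join $X_u(s)$ to $X_v(s+\tau)$ in time $\tau$, with a total value of $\Gamma^f$ at most $\epsilon$. Minimality gives $\Gamma^f(0,s+\tau,v)\le\epsilon$. Since $\Gamma^f(0,T,v)$ is nonnegative and nondecreasing in $T$, it vanishes. So $v$ is perfect. The converse is in Proposition 2.1(c).

If $v$ is not good, then $J^f(v)=\infty$. If $v$ is good, then $\Omega(v)=\Omega_f$ and

$$J^f(v)=\pi^f(x)-\max_{\Omega_f}\pi^f+\lim_{T\to\infty}\Gamma^f(0,T,v).$$

A perfect function starts at $x$, so the infimum defining $\pi^f(x)$ is attained exactly at the perfect functions. ∎

**Proposition 3.3.** *Every $f\in\mathfrak M_0$ has (NI).*

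*Proof.* Let $u,v$ be minimal with $X_u(s)=X_v(t)$ and $t>0$. Both are perfect. The function which follows $v$ on $[0,t]$ and continues with $u(s+\cdot)$ is then perfect, hence minimal. By Proposition 3.1(a) it equals $v$. Thus $u(s+\tau)=v(t+\tau)$ for $\tau\ge0$. A second application of Proposition 3.1(a) extends this to $\tau\ge-\min\{s,t\}$. ∎

For a function $\phi$ on $\mathbb R^2$ we write $f+\phi$ for the integrand $f(w,p,r)+\phi(w,p)$.

**Proposition 3.4.** *Let $f\in\mathfrak M_0$, and let $\phi\in C^\infty(\mathbb R^2)$ be nonnegative and vanish on $\Omega_f$. Then $g=f+\phi$ belongs to $\mathfrak M_0$, $\Omega_g=\Omega_f$, and*

$$J^g(v)=J^f(v)+\int_0^\infty\phi(X_v(t))\,dt\qquad\text{for all }v\in W^{2,1}_{loc}([0,\infty)). \tag{3.1}$$

*Proof.* Conditions (1.1)–(1.3) hold for $g$. We have $\mu(g)\ge\mu(f)$, and testing with $w_f$ gives equality. This implies (3.1). If $v$ is $(g)$-good, then $I^f(0,T,v)-T\mu(f)$ is bounded above. So $v$ is $(f)$-good and $\Omega(v)=\Omega_f$. ∎

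**Proposition 3.5.** *Let $f\in\mathfrak M_0$, $z\notin\Omega_f$ and $\tau>0$. There is a neighborhood $O$ of $z$ such that every $(f)$-minimal $v$ with $X_v(0)\in O$ satisfies $X_v(t)\notin O$ for all $t\ge\tau$.*

*Proof.* Otherwise there are minimal functions $v_n$ and times $t_n\ge\tau$ such that $X_{v_n}(0)\to z$ and $y_n:=X_{v_n}(t_n)\to z$. By (2.1) we may assume that $\zeta_n:=X_{v_n}(\tau)\to\zeta$. The $v_n$ are perfect, so $\theta^f_\tau(X_{v_n}(0),\zeta_n)=0$, and hence $\theta_\tau^f(z,\zeta)=0$. After passing to a further subsequence we have $\theta^f_\tau(y_{n-1},\zeta_n)<2^{-n}$ for all $n\ge2$.

Replace $v_n$ on $[0,\tau]$ by a function which joins $y_{n-1}$ to $\zeta_n$ with $\Gamma^f<2^{-n}$, and keep $v_n$ on $[\tau,t_n]$. Concatenating these pieces, we obtain a function $v$ and times $T_n\to\infty$ with $X_v(T_n)=y_n$ and $\Gamma^f(0,T_n,v)<1$. Then $I^f(0,T_n,v)-T_n\mu(f)$ is bounded, so $v$ is good by Proposition 2.1(b). This gives $z\in\Omega(v)=\Omega_f$, a contradiction. ∎

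## 4. Two perturbation results

The first perturbation reduces the number of minimal functions at all points of a given set at once.

**Proposition 4.1.** *Let $f\in\mathfrak M_0$, $\epsilon>0$ and $j\in\{1,2,3\}$. Let $E\subset\mathbb R^2$ be a Borel set with $\mathcal H^j(E)=0$. There is $g\in\mathfrak M_0$ with $0\le g-f\le\epsilon$ such that $\#S(g,x)\le j$ for all $x\in E$.*

*Proof.* Let $D_1,D_2,\dots$ be the closed discs with rational center and rational radius which miss $\Omega_f$. Choose $\phi_i\in C^\infty(\mathbb R^2)$ which is positive in the interior of $D_i$, vanishes elsewhere, and satisfies $\|\phi_i\|_{C^i}\le2^{-i}\epsilon$. Give $\Lambda=[0,1]^{\mathbb N}$ the product of the Lebesgue measures, and put

$$f^\lambda=f+\sum_i\lambda_i\phi_i,\qquad A_i(v)=\int_0^\infty\phi_i(X_v(t))\,dt .$$

By Proposition 3.4, $f^\lambda\in\mathfrak M_0$ and $\Omega_{f^\lambda}=\Omega_f$. If $v$ is $(f^\lambda)$-minimal, then $X_v(t)\notin D_i$ for large $t$, so $A_i(v)<\infty$. We show that $g=f^\lambda$ has the required property for almost every $\lambda$.

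For a tuple $\mathbf i=(i_1,\dots,i_j)$ of distinct indices put $A_{\mathbf i}=(A_{i_1},\dots,A_{i_j})$. Let $B_{\mathbf i}$ be the set of $\lambda$ for which there are $x\in E$ and $v_0,\dots,v_j\in S(f^\lambda,x)$ such that the points $A_{\mathbf i}(v_0),\dots,A_{\mathbf i}(v_j)\in\mathbb R^j$ are affinely independent.

*Step 1. If $\#S(f^\lambda,x)>j$ for some $x\in E$, then $\lambda$ belongs to some $B_{\mathbf i}$.*

Take distinct $v_0,\dots,v_j\in S(f^\lambda,x)$ and fix $l\in\{1,\dots,j\}$. The point $X_{v_l}(1)$ is not in $\Omega_f$. Indeed, otherwise it equals $X_w(t)$ for some $t>1$, where $w=w_{f^\lambda}$. Then (NI) gives $x=X_w(t-1)\in Y(f^\lambda)$, contrary to Proposition 2.5(a).

By Proposition 2.5(b), $X_{v_l}(1)$ therefore lies outside the closed set

$$\Omega_f\cup\bigcup_{k\ne l}X_{v_k}([0,\infty)).$$

Choose a disc $D_{i_l}$ which misses this set and contains $X_{v_l}(1)$ in its interior. The indices $i_l$ are distinct. We have $A_{\mathbf i}(v_0)=0$, and $A_{\mathbf i}(v_l)$ is a positive multiple of the $l$-th coordinate vector. So $\lambda\in B_{\mathbf i}$.

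*Step 2. Each $B_{\mathbf i}$ is measurable.*

The map $\lambda\mapsto f^\lambda$ is continuous. By Proposition 2.4, the pairs $(\lambda,v)$ such that $v$ is $(f^\lambda)$-minimal form a closed subset of $\Lambda\times\mathcal C$. The functions $A_i$ are lower semicontinuous on $\mathcal C$. Thus $B_{\mathbf i}$ is the projection of a Borel subset of $\Lambda\times\mathcal C^{j+1}$. It is analytic, and so it is measurable for the completed product measure [7, Theorem 21.10].

*Step 3. Each $B_{\mathbf i}$ has measure zero.*

Fix the coordinates of $\lambda$ outside $\mathbf i$. Denote the remaining ones by $\nu\in[0,1]^j$ and the corresponding integrand by $g^\nu$. By Fubini's theorem it suffices to show that the resulting section of $B_{\mathbf i}$ is Lebesgue null in $[0,1]^j$. Put $\Pi(x,\nu)=\pi^{g^\nu}(x)$.

For each integer $m\ge1$ there is $L_m$ such that

$$|\Pi(x,\nu)-\Pi(x',\nu)|\le L_m|x-x'|\qquad(|x|,|x'|\le m,\ \nu\in[0,1]^j). \tag{4.1}$$

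To see this, fix smooth functions $\eta_1,\eta_2$ which vanish on $[1,\infty)$ and start at $(1,0)$ and $(0,1)$. Let $v\in S(g^\nu,x)$ and $\eta=(x_1'-x_1)\eta_1+(x_2'-x_2)\eta_2$. By Proposition 3.2,

$$\Pi(x',\nu)\le J^{g^\nu}(v+\eta)=\Pi(x,\nu)+I^{g^\nu}(0,1,v+\eta)-I^{g^\nu}(0,1,v).$$

The bounds (1.3) and (2.1) are uniform in $\nu$. So the mean value theorem bounds the last difference by $L_m|x-x'|$, which proves (4.1).

If $v\in S(g^\nu,x)$, then Proposition 3.2 and (3.1) give

$$\Pi(x,\nu')\le J^{g^{\nu'}}(v)=\Pi(x,\nu)+A_{\mathbf i}(v)\cdot(\nu'-\nu)\qquad(\nu'\in[0,1]^j). \tag{4.2}$$

Let $\nu$ belong to the section, with $x,v_0,\dots,v_j$ as in the definition of $B_{\mathbf i}$. The bound (4.2) on $\Pi(x,\nu')$ remains true when $A_{\mathbf i}(v)$ is replaced by any point of the simplex with vertices $A_{\mathbf i}(v_l)$. This simplex contains a closed ball with center $\xi\in\mathbb Q^j$ and radius $1/m$, for some integer $m\ge\max\{1,|x|\}$. Minimizing over the ball, we get

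$$\Pi(x,\nu')\le\Pi(x,\nu)+\xi\cdot(\nu'-\nu)-|\nu'-\nu|/m\qquad\text{for all }\nu'\in[0,1]^j. \tag{4.3}$$

Let $Z(\xi,m)$ be the set of pairs $(x,\nu)\in E\times[0,1]^j$ which satisfy $|x|\le m$ and (4.3). If $(x,\nu)$ and $(x',\nu')$ belong to it, we add the two instances of (4.3) and use (4.1):

$$\frac2m|\nu-\nu'|\le[\Pi(x,\nu)-\Pi(x',\nu)]+[\Pi(x',\nu')-\Pi(x,\nu')]\le2L_m|x-x'|.$$

Thus $Z(\xi,m)$ is the graph of a Lipschitz map from a subset of $E$ into $\mathbb R^j$. Since $\mathcal H^j(E)=0$, the range of this map is Lebesgue null. The section is covered by countably many such ranges, which completes Step 3.

There are countably many tuples $\mathbf i$, so Steps 1 and 3 prove the proposition. ∎

The second perturbation makes minimal functions avoid a given point. It adds a bump of radius $\delta$ and height $\delta^{1/2}$. Passing through the center costs at least a multiple of $\delta^{3/2}$, while going around the bump costs $O(\delta^2)$. For an integer $k\ge1$ put

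$$Y_k(f)=\{X_v(1/k):\ v\text{ is }(f)\text{-minimal},\ |X_v(0)|\le k\}.$$

Passing to tails shows that $Y(f)=\bigcup_kY_k(f)$.

**Proposition 4.2.** *Let $f\in\mathfrak M_0$, $k\ge1$, and let $z=(z_1,z_2)\notin\Omega_f$ with $z_2\ne0$. Then $f$ is a uniform limit of integrands $g\in\mathfrak M_0$ with $z\notin Y_k(g)$.*

*Proof.* Fix a smooth $\psi:\mathbb R^2\to[0,1]$ with $\psi(x)=1$ for $|x|\le1/2$ and $\psi(x)=0$ for $|x|\ge1$. Put

$$\phi_\delta(x)=\delta^{1/2}\psi((x-z)/\delta),\qquad g^\delta=f+\phi_\delta .$$

For small $\delta$, Proposition 3.4 applies to $g^\delta$. We claim that $z\notin Y_k(g^\delta)$ for all small $\delta$.

Suppose that, along a sequence $\delta\to0$, there are $(g^\delta)$-minimal functions $\bar v_\delta$ with $|X_{\bar v_\delta}(0)|\le k$ and $X_{\bar v_\delta}(1/k)=z$. By Proposition 2.4 we may assume that they converge to an $(f)$-minimal function $\bar u$. Put $m=|z_2|/2$ and choose $\tau\in(0,1/k)$ such that $|\bar u'|>m$ on $[1/k-\tau,1/k+\tau]$. Define

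$$v_\delta=\bar v_\delta(1/k-\tau+\cdot),\qquad u=\bar u(1/k-\tau+\cdot),\qquad x_\delta=X_{v_\delta}(0),$$

and choose $u_\delta\in S(f,x_\delta)$. Since $X_u(0)\in Y(f)$, we have $S(f,X_u(0))=\{u\}$. Hence $u_\delta\to u$ by Proposition 2.4. In particular, $|u_\delta'|>m$ and $|v'_\delta|>m$ on $[0,2\tau]$ for small $\delta$.

During $[0,2\tau]$ the curve $X_{v_\delta}$ spends time at most $2\delta/m$ in the support of $\phi_\delta$. Therefore

$$\int_0^{2\tau}|\nabla\phi_\delta(X_{v_\delta})|\,dt=O(\delta^{1/2}).$$

Together with (1.3) for $f$ and (2.1), this allows us to apply Proposition 3.1(b) with constants independent of $\delta$. It gives $L$ such that $|v_\delta''|\le L$ and $|u_\delta''|\le L$ on $[0,2\tau]$.

So the curves $X_{v_\delta}$ are uniformly Lipschitz on $[0,2\tau]$. As $X_{v_\delta}(\tau)=z$, each of them stays within $\delta/2$ of $z$ for a time at least $c\delta$, where $c>0$ is independent of $\delta$. Proposition 3.2 and (3.1) yield

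$$\pi^{g^\delta}(x_\delta)=J^f(v_\delta)+\int_0^\infty\phi_\delta(X_{v_\delta})\,dt\ \ge\ \pi^f(x_\delta)+c\,\delta^{3/2}. \tag{4.4}$$

We now construct a competitor which avoids the bump. The function $u$ is strictly monotone on $[0,2\tau]$ and $u(\tau)=z_1$, so there are times $t_\delta\to\tau$ with $u_\delta(t_\delta)=z_1$. Fix $\eta\in C_c^\infty(-\tau/2,\tau/2)$ with $\eta(0)=0$ and $\eta'(0)=1$. Put

$$K=2+(L+1)/m,\qquad y_\delta=u_\delta\pm K\delta\,\eta(\cdot-t_\delta),$$

with the sign chosen so that $|y_\delta'(t_\delta)-z_2|\ge K\delta$. For small $\delta$, the difference $y_\delta-u_\delta$ has compact support in $(0,2\tau)$, and on $[0,2\tau]$ we have $|y_\delta'|>m$ and $|y_\delta''|\le L+1$.

If $t\in[0,2\tau]$ and $|y_\delta(t)-z_1|\le\delta$, then $|t-t_\delta|\le\delta/m$, and so

$$|y_\delta'(t)-z_2|\ge K\delta-(L+1)\delta/m=2\delta .$$

Thus $\phi_\delta(X_{y_\delta})=0$ on $[0,2\tau]$. On $[2\tau,\infty)$ we have $y_\delta=u_\delta$. Since $X_{u_\delta}(\tau)\to z$, Proposition 3.5 applied to $u_\delta(\tau+\cdot)$ shows that $\phi_\delta(X_{y_\delta})=0$ there too, for small $\delta$.

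The first variation of $I^f(0,2\tau,\cdot)$ at $u_\delta$ in the direction $\eta(\cdot-t_\delta)$ vanishes. Also $f\in C^2$, and $(u_\delta,u_\delta',u_\delta'')$ is uniformly bounded on $[0,2\tau]$. Taylor's formula therefore gives

$$\pi^{g^\delta}(x_\delta)\le J^{g^\delta}(y_\delta)=J^f(y_\delta)\le J^f(u_\delta)+C\delta^2=\pi^f(x_\delta)+C\delta^2,$$

with $C$ independent of $\delta$. For small $\delta$ this contradicts (4.4). ∎

## 5. Integrands with the non-intersection property

Throughout this section $f\in\bar{\mathfrak M}$ has (NI), and minimal means $(f)$-minimal. The substitution $v\mapsto-v$ replaces $f$ by $f(-w,-p,-r)$ and preserves $\mathfrak M$, $\bar{\mathfrak M}$ and (NI). Local statements off the axis $p=0$ need therefore only be proved for $p>0$.

Let $z\in\mathbb R^2$ with $z_2>0$. Consider the minimal functions which start in the disc $|x-z|\le z_2/4$. By (2.1), their first derivatives are uniformly Hölder continuous on $[0,1]$ with exponent $1-1/\gamma$. So there is $T\in(0,1]$ such that all of them satisfy $v'\ge z_2/2$ on $[0,T]$. A *box* with center $z$ is a nondegenerate rectangle $Q=[b_0,b]\times[p_0,p_1]$, centered at $z$, which lies in this disc and satisfies $b-b_0<z_2T/2$.

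Fix a box $Q$. A minimal function $v$ which starts in $Q$ increases on $[0,T]$ and reaches the value $b$ at a time $t_v\in[0,T)$. The curve $X_v([0,t_v])$ is the graph of a function

$$P_v:[v(0),b]\to\mathbb R,\qquad P_v(v(t))=v'(t).$$

The values of $P_v$ depend continuously on $v$. There is a constant $C$, depending only on $f$ and $z$, such that

$$|P_v(s)-P_v(s')|\le C|s-s'|^\kappa, \tag{5.1}$$

where $\kappa=1-1/\gamma$. If $f\in\mathfrak M$, we may take $\kappa=1$, by (1.3), (2.1) and Proposition 3.1(b).

Call $e(v)=P_v(b)$ the *exit value* of $v$. For $x\in Q$ let $e^-(x)$ and $e^+(x)$ be the minimum and the maximum of $e$ on the compact set $S(f,x)$. By Proposition 2.4, the sets $\{e^-\le c\}$ and $\{e^+\ge c\}$ are closed in $Q$ for every $c$.

Let $u,v$ be minimal functions which start in $Q$. Suppose that their graphs have a common point $X_u(s)=X_v(t)$ with $s\le t_u$, $t\le t_v$ and $(s,t)\ne(0,0)$, say with $t\ge s$. By (NI), $u=v(t-s+\cdot)$. So $P_u$ is a restriction of $P_v$, and $u=v$ if they start at the same point. The intermediate value theorem now gives the first two of the following properties.

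**(P1)** If $P_u(s)<P_v(s)$ for some $s$, then $P_u\le P_v$ on the common domain and $e(u)<e(v)$.

**(P2)** If $u\ne v$ start at the same point $x$ and $x_1<b$, then $P_u-P_v$ has no zero in $(x_1,b]$.

**(P3)** Let $y\in Q\cap N(f)$, and let $u$ start at $x\in Q$, where $x\ne y$ and $x_1\le y_1$. Then either $P_u(y_1)<y_2$ and $e(u)<e^-(y)$, or $P_u(y_1)>y_2$ and $e(u)>e^+(y)$.

For (P3), note that $P_u(y_1)\ne y_2$ by Proposition 2.5(a), and apply (P1).

**Proposition 5.1.** *The set $N(f)$ is covered by the graphs $p=\sigma_i(w)$ of countably many continuous functions $\sigma_i:\mathbb R\to\mathbb R$. They can be taken Lipschitz if $f\in\mathfrak M$. The set $N_3(f)$ is at most countable.*

*Proof.* The axis $p=0$ is one such graph, and the upper half-plane is covered by the interiors of countably many boxes. Let $Q$ be a box. By (P2), the part of $N(f)$ in the interior of $Q$ is covered by the sets

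$$G_c=\{x\in Q:\ e^-(x)<c<e^+(x)\},\qquad c\in\mathbb Q .$$

Let $x,y\in G_c$ be distinct, with $x_1\le y_1$. Choose $u^\pm\in S(f,x)$ with $e(u^\pm)=e^\pm(x)$. Then $e(u^-)<e^+(y)$ and $e(u^+)>e^-(y)$, so (P3) gives

$$P_{u^-}(y_1)<y_2<P_{u^+}(y_1).$$

Since $P_{u^\pm}(x_1)=x_2$, (5.1) yields $|y_2-x_2|\le C|y_1-x_1|^\kappa$. Thus $G_c$ is the graph of a $\kappa$-Hölder function on a subset of $\mathbb R$. Such a function extends to $\mathbb R$ with the same exponent. This proves the covering statements.

For each $x\in N_3(f)$ choose three distinct functions $v_1,v_2,v_3\in S(f,x)$. By Proposition 2.5(b), the sets $X_{v_i}([0,1])$ are simple arcs, and any two of them meet only at $x$. So their union is a triod. By the same proposition, the triods of different points are disjoint. Moore's theorem [12] states that a family of pairwise disjoint triods in the plane is at most countable. ∎

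**Proposition 5.2.** *Assume in addition that $Y(f)$ has empty interior. Then every nondegenerate vertical segment meets $N(f)$, and $N_3(f)$ is dense in $\mathbb R^2$.*

*Proof.* Suppose that a vertical segment misses $N(f)$. After shortening it, we may assume that it has the form $\{s_0\}\times[\underline p,\overline p]$ and lies in the interior of a box. The unique minimal function $v_p$ which starts at $(s_0,p)$ depends continuously on $p$, by Proposition 2.4. By the intermediate value theorem, $Y(f)$ contains

$$\{(s,q):\ s_0<s<b,\ P_{v_{\underline p}}(s)<q<P_{v_{\overline p}}(s)\}.$$

This set is open and nonempty, a contradiction. The first assertion is proved.

Now let $V$ be a nonempty open subset of the upper half-plane, and choose $x\in V\cap N(f)$. By (5.1) there is a box $Q\subset V$ with center $x$ which is so narrow that it contains the graphs of all $P_v$ with $v\in S(f,x)$. Take $u^\pm\in S(f,x)$ with $e(u^\pm)=e^\pm(x)$. By (P2), $P_{u^-}<P_{u^+}$ on $(x_1,b]$. Consider the compact wedge

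$$\Delta=\{(s,p):\ x_1\le s\le b,\ P_{u^-}(s)\le p\le P_{u^+}(s)\}\subset Q .$$

If $y\in\Delta\cap N(f)$ and $v\in S(f,y)$, then the graph of $P_v$ lies in $\Delta$. For $y=x$ this follows from (P2). For $y\ne x$ it follows from (P3) and (P1).

Fix $s_0\in(x_1,b)$. By the first assertion, $\Delta\cap N(f)$ contains two points $y=(s_0,y_2)$ and $y'=(s_0,y_2')$ with $y_2<y_2'$. Put $c=e^+(y)$ and $c'=e^-(y')$. By (P1) and (P3),

$$e^-(x)<c<c'<e^+(x).$$

The set

$$K=\{\zeta\in\Delta:\ \zeta_1\le s_0,\ e^-(\zeta)\le c,\ e^+(\zeta)\ge c'\}$$

is compact, contains $x$, and is contained in $N(f)$. Let $\zeta$ be a point of $K$ with the largest first coordinate. We show that $\zeta\in N_3(f)$.

If $\zeta_1=s_0$, then (P1) and the definition of $K$ force both $\zeta_2\le y_2$ and $\zeta_2\ge y_2'$, which is impossible. So $\zeta_1<s_0$. By (P3), applied to $y$ and $y'$, no element of $S(f,\zeta)$ has exit value $c$ or $c'$. Hence there are $v^\pm\in S(f,\zeta)$ with $e(v^-)<c$ and $e(v^+)>c'$.

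Suppose that $S(f,\zeta)=\{v^-,v^+\}$. By Proposition 2.4, $\zeta$ has a neighborhood in $Q$ in which no minimal function with exit value in $[c,c']$ starts. For $s\in(\zeta_1,s_0)$ close to $\zeta_1$, the segment

$$\Sigma=\{s\}\times[P_{v^-}(s),P_{v^+}(s)]$$

lies in this neighborhood and in $\Delta$. It is therefore covered by the closed sets $\{e^-\le c\}$ and $\{e^+\ge c'\}$. The tails of $v^-$ and $v^+$ show that the first set contains the lower endpoint of $\Sigma$ and the second contains the upper endpoint. Since $\Sigma$ is connected, some point of $\Sigma$ belongs to both sets. That point lies in $K$ and has first coordinate $s>\zeta_1$, a contradiction.

Thus $\zeta\in N_3(f)\cap V$. ∎

## 6. Proofs of Theorems 1.1–1.3

Theorem 1.3 follows from Propositions 3.3 and 5.1.

Fix a metric which induces the topology of $\mathcal C$. For integers $j,k\ge1$ let $F_{j,k}(f)$ be the set of $x$ with $|x|\le k$ for which $S(f,x)$ contains $j+1$ functions at mutual distances at least $1/k$. These sets increase with $k$, and their union is $\{x:\#S(f,x)>j\}$. Proposition 2.4 gives the following semicontinuity property.

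**(P4)** The sets $F_{j,k}(f)$ and $Y_k(f)$ are compact. For every open $V\subset\mathbb R^2$, the sets $\{f:F_{j,k}(f)\subset V\}$ and $\{f:Y_k(f)\subset V\}$ are open in $\bar{\mathfrak M}$.

*Proof of Theorem 1.2.* Write $E$ as an increasing union of compact sets $E_k$. The set $\{f:F_{j,k}(f)\cap E_k=\emptyset\}$ is open by (P4). It is dense by Propositions 2.2(c) and 4.1. The intersection of these sets over $k$ is the required $\mathcal F_E$. ∎

*Proof of Theorem 1.1.* We construct four residual sets.

First, let $\mathcal F_1$ be given by Theorem 1.2 with $j=3$ and $E=\mathbb R^2$.

Second, for $k\ge1$ consider the set of $f\in\bar{\mathfrak M}$ for which there are $(f)$-minimal functions $u,v$ and numbers $s,t,\tau$ with

$$|X_u(0)|,|X_v(0)|\le k,\qquad 0\le s\le k,\qquad 1/k\le t\le k,\qquad -\min\{s,t\}\le\tau\le k,$$

$$X_u(s)=X_v(t),\qquad |u(s+\tau)-v(t+\tau)|\ge1/k .$$

This set is closed by Proposition 2.4. By Proposition 3.3 it misses the dense set $\mathfrak M_0$. The intersection $\mathcal F_2$ of the complements of these sets is therefore residual, and its elements have (NI).

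Third, let $k\ge1$ and let $D$ be an open disc with rational center and rational radius. The set $\{f:D\not\subset Y_k(f)\}$ is open, by (P4) applied to complements of points of $D$. It is also dense. Indeed, for $f\in\mathfrak M_0$ the set $\Omega_f$ is the image of the $C^1$ curve $X_{w_f}$, so it has zero area. Hence $D$ contains a point $z\notin\Omega_f$ with $z_2\ne0$, and Proposition 4.2 applies. Let $\mathcal F_3$ be the intersection of these sets over all $k$ and $D$. For $f\in\mathcal F_3$ each compact set $Y_k(f)$ is nowhere dense. So $Y(f)$ is of the first category and has empty interior.

Fourth, for $k,m\ge1$ consider the set of $f$ for which $F_{1,k}(f)$ is covered by finitely many open discs with diameters $d_i<1/m$ and $\sum_ih(d_i)<1/m$. It is open by (P4). It contains $\mathfrak M_0$, by Theorem 1.3 and the compactness of $F_{1,k}(f)$: a bounded piece of a Lipschitz graph is covered by $O(1/d)$ open discs of diameter $d$, and $h(d)/d\to0$. Intersecting over $k$ and $m$, we obtain a residual set on which $\mathcal H^h(N(f))=0$.

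Repeat this construction with a gauge $h_0$ which equals $t/\log(1/t)$ for small $t>0$, and let $\mathcal F_4$ be the intersection of the two residual sets. For every $s>1$ we have $t^s\le h_0(t)$ for small $t$. So $N(f)$ has Hausdorff dimension at most one for $f\in\mathcal F_4$.

Put $\mathcal F=\mathcal F_1\cap\mathcal F_2\cap\mathcal F_3\cap\mathcal F_4$ and let $f\in\mathcal F$. Properties (i) and (v) hold by construction. Properties (ii) and (iii) follow from Propositions 5.1 and 5.2.

It remains to prove the lower bounds in (iv). A nonempty open set $V$ contains a nondegenerate closed rectangle $A\times B$. Choose $n$ disjoint nondegenerate closed intervals $B_1,\dots,B_n\subset B$. By (iii), the projection of $N(f)\cap(A\times B_i)$ to the first axis is all of $A$. Projections do not increase $\mathcal H^1$, so

$$\mathcal H^1(N(f)\cap V)\ge n\,\mathcal H^1(A).$$

Since $n$ is arbitrary, $\mathcal H^1(N(f)\cap V)=\infty$. Together with the upper bound, this shows that $N(f)\cap V$ has Hausdorff dimension one. ∎
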